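# Convergence thresholds for the accelerated modulus-based matrix splitting iteration method with two ordered H-splittings

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the accelerated modulus-based matrix splitting iteration method for complementarity problems given by an $H_+$-matrix $A$ and a diagonal nondecreasing term with slopes at most $\Psi$. Chen, Lin and Dong (*AIMS Math.*, **10** (2025), 22980–22994) stated that the method converges for $\Omega\ge D_{M_2}+\Psi$ whenever $A=M_1-N_1=M_2-N_2$ are $H$-splittings with $\langle M_1\rangle\ge\langle M_2\rangle$. We give a $2\times2$ counterexample, on which the usual entrywise error bound fails to contract for every $\Omega$. We then ask whether some absolute constant $c$ makes $\Omega\ge cD_{M_2}+\Psi$ sufficient for such splittings. We prove that $c=3$ gives global convergence, with an explicit linear rate. For local convergence to a nondegenerate solution at which the nonlinear term is differentiable, the smallest constant is exactly $2$. For global convergence the best constant is strictly larger than $2$; its exact value is not determined.

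**Keywords:** nonlinear complementarity problem; modulus-based method; $H_+$-matrix; $H$-splitting; Lyapunov function

**Mathematics Subject Classification:** 65F10, 90C33

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $\phi:\mathbb R^n_+\to\mathbb R^n$, we consider the nonlinear complementarity problem (NCP) of finding $z\in\mathbb R^n$ with

$$z\ge0,\qquad r=Az+\phi(z)\ge0,\qquad z^Tr=0.$$

Throughout, $A$ is an $H_+$-matrix, and $\phi$ is diagonal and nondecreasing with slopes bounded by a diagonal matrix $\Psi$. A constant $\phi=q$ gives the linear complementarity problem (LCP).

The modulus-based matrix splitting method is due to Bai [1] for the LCP, and was carried over to the NCP in [2]. It uses one splitting of $A$ and a positive diagonal parameter matrix $\Omega$. Zheng and Yin [3, 4] introduced a second splitting, which gives the accelerated modulus-based matrix splitting (AMMS) method. See [5] for a generalization, [6, 7] for the NCP, and [8] for a recent survey of modulus-based methods.

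The first results for $H_+$-matrices assumed $H$-compatible splittings. For one splitting, this was weakened to an $H$-splitting in [9, 10]. The same step is harder for two splittings $A=M_1-N_1=M_2-N_2$. Put $K_s=\langle M_s\rangle-|N_s|$ for $s=1,2$. The $H_+$-matrix analyses known to us, up to recent ones such as [11], bound the modulus of the error entrywise. For the AMMS method this bound contracts only if $K_1+K_2$ is a nonsingular $M$-matrix, and a sum of two nonsingular $M$-matrices need not be one.

Chen, Lin and Dong [12, Theorem 3.9] proposed the additional hypothesis $\langle M_1\rangle\ge\langle M_2\rangle$, and stated convergence for $\Omega\ge D_{M_2}+\Psi$. We call two such $H$-splittings *ordered*. The ordering does not make $K_1+K_2$ a nonsingular $M$-matrix, and the statement turns out to be false. This raises the question of what the ordering does imply. *Is there an absolute constant $c$ such that $\Omega\ge cD_{M_2}+\Psi$ guarantees convergence for all ordered $H$-splittings?* The answer is yes. For ordered $H$-splittings we prove the following.

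- The constant $c=3$ gives global linear convergence, in every dimension and however close $A$ is to being singular.
- The constant $c=2$ gives local convergence to a nondegenerate solution at which $\phi$ is differentiable, and no smaller constant does.
- Constants slightly larger than $2$ still admit cycles of period three, so the local and global thresholds differ.
- If the off-diagonal ordering is relaxed by any fixed factor, the method can fail for every $\Omega$.

The global proof combines scalar dissipation inequalities through an $M$-matrix. This scheme comes from control theory [13, 14]; see [15] for related techniques in optimization. The new ingredient is the scalar inequality of Lemma 3.5. It uses the nonnegativity of $|x|$, whereas the entrywise bound uses only its Lipschitz constant.

Section 2 collects notation and standard facts. Section 3 contains the theorems and a comparison with earlier results. Section 4 gives two exact examples, and Section 5 concludes.

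## 2. Preliminaries

Inequalities, moduli and minima of matrices are understood entrywise. We write $A=D_A-B_A$, where $D_A$ is the diagonal part of $A$, and $\langle A\rangle=|D_A|-|B_A|$. Also, $x_+=\max\{x,0\}$ and $e=(1,\dots,1)^T$. We use the following terms.

- $A$ is a $Z$-matrix if $B_A\ge0$, and a nonsingular $M$-matrix if moreover $A^{-1}$ exists and is nonnegative.
- $A$ is an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is a nonsingular $M$-matrix.
- $A=M-N$ is an $H$-splitting if $\langle M\rangle-|N|$ is a nonsingular $M$-matrix, and is $H$-compatible if $\langle M\rangle-|N|=\langle A\rangle$.

Our standing assumption is that $\phi(z)=(\phi_1(z_1),\dots,\phi_n(z_n))^T$ with

$$0\le\phi_i(s)-\phi_i(t)\le\psi_i(s-t)\quad(s\ge t\ge0),\qquad \Psi=\operatorname{diag}(\psi_1,\dots,\psi_n).\tag{2.1}$$

For an LCP we take $\Psi=0$. A solution $(z^*,r^*)$ is *nondegenerate* if $z^*+r^*>0$.

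**Lemma 2.1.** [16] *For a $Z$-matrix $K$, the following are equivalent: $K$ is a nonsingular $M$-matrix; $Kd>0$ for some $d>0$; the diagonal of $K$ is positive and $\rho(D_K^{-1}B_K)<1$. In that case every $Z$-matrix $K'\ge K$ is a nonsingular $M$-matrix.*

**Lemma 2.2.** [17] *If $A$ is an $H_+$-matrix and (2.1) holds, then $Az+\phi(z)$ is a continuous uniform $P$-function on $\mathbb R^n_+$, and the NCP has exactly one solution.*

**Lemma 2.3.** [18, 10.1.3] *If a map $\Phi$ is differentiable at a fixed point $x^*$ and $\rho(\Phi'(x^*))<1$, then its iterates converge to $x^*$ from all sufficiently close initial vectors.*

## 3. New results

Let $A=M_1-N_1=M_2-N_2$, let $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$ have positive diagonal, and let $\sigma>0$.

**Method 3.4.** [7] *Choose $x^{(1)}\in\mathbb R^n$. For $k\ge1$, put $z^{(k)}=(|x^{(k)}|+x^{(k)})/\sigma$ and determine $x^{(k+1)}$ from*

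$$(\Omega+M_1)x^{(k+1)}=N_1x^{(k)}+(\Omega-M_2)|x^{(k)}|+N_2|x^{(k+1)}|-\sigma\phi(z^{(k)}).\tag{3.1}$$

Changing $\sigma$ only rescales $x$, so we take $\sigma=2$. Then $z^{(k)}=x^{(k)}_+$, and $x^*=z^*-\Omega^{-1}r^*$ is a fixed point of (3.1).

The hypotheses of [12] on the matrices are:

**(A1)** $A$ is an $H_+$-matrix, and both splittings are $H$-splittings.

**(A2)** $\langle M_1\rangle\ge\langle M_2\rangle$.

Our convergence theorems need only a weaker hypothesis:

**(B)** $M_1$ and $M_2$ have positive diagonals, and $K=(\kappa_{ij})=\min\{\langle M_1\rangle,\langle M_2\rangle\}-|N_2|$ is a nonsingular $M$-matrix.

Indeed, under (A1) a diagonal entry $m$ of $M_s$ satisfies $|m|>|m-a|$, where $a>0$ is the corresponding entry of $A$. Hence $m>0$. Under (A2) we have $K=K_2$.

We record some consequences of (B). First, $D_A\ge D_K$ and $\langle A\rangle\ge K$, so Lemma 2.2 applies. Second, take $d>0$ with $Kd>0$. For every vector $b$, the map

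$$x\mapsto(\Omega+D_{M_1})^{-1}(B_{M_1}x+N_2|x|+b)$$

is a contraction in the norm $\max_i|x_i|/d_i$, with a constant independent of $b$. So (3.1) defines $x^{(k+1)}$ uniquely, as a continuous function of $x^{(k)}$.

Third, let $a,m_1,m_2,n_1,n_2,\kappa$ be the entries of $A,M_1,M_2,N_1,N_2,K$ at one diagonal position. Since $\kappa=\min\{m_1,m_2\}-|n_2|$ and $n_1=n_2+m_1-m_2$, we have

$$a\ge\kappa,\qquad m_1-|n_2|\ge\kappa,\qquad m_1+m_2-|n_1|-|n_2|\ge2\kappa.\tag{3.2}$$

We begin with a scalar inequality. Fix $x^*\in\mathbb R$, and for $x\in\mathbb R$ define

$$\xi=x-x^*,\quad \eta=|x|-|x^*|,\quad u=x_+-x^*_+,\quad y=(-\xi-|x^*|)_+,\quad W=4u^2+8y^2.$$

Primes denote the same quantities at a second point $x'$.

**Lemma 3.5.** *We have $0\le W\le8\xi^2$. Suppose that $\Lambda\ge0$ and $R\in\mathbb R$ satisfy*

$$\xi'R\ge\Lambda|\xi'|\,(|\xi'|-|\xi|).\tag{3.3}$$

*Put $f=4\xi'-2\eta+R$ and $G=f^2-(6+2\Lambda)(\xi'^2-\xi^2)$. Then*

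$$G\ge2(\xi^2+\xi'^2)\qquad\text{and}\qquad G\ge(2\xi+\eta-\xi')^2+W'-W.\tag{3.4}$$

*Proof.* Let $b=|x^*|$ and $v=\min\{x,0\}-\min\{x^*,0\}$. Then $\xi=u+v$, $\eta=u-v$ and $uv\ge0$. Note that $2\min\{x^*,0\}=x^*-b$. If $y>0$, then $x=x^*-b-y<0$ and $v\le-y$. Hence $W\le8(u^2+v^2)\le8\xi^2$.

Put $t=v+v'$ and $p=\xi'-\eta=u'-u+t$, so that $f=2\xi'+2p+R$. Using $\xi^2-\eta^2=4uv$, we obtain the identities

$$\begin{aligned}
f^2&=8\xi'^2-4\xi^2+16uv+4p^2+(2p+R)^2+4\xi'R,\\
(2\xi+\eta-\xi')^2&=6\xi^2-2\xi'^2-8uv+3p^2-8vp.
\end{aligned}$$

By (3.3), $4\xi'R\ge2\Lambda(\xi'^2-\xi^2)$. The first identity therefore gives

$$G\ge2(\xi^2+\xi'^2)+16uv+4p^2+(2p+R)^2,$$

which proves the first inequality in (3.4). Subtracting the second identity gives

$$G-(2\xi+\eta-\xi')^2\ge4(u'^2-u^2)+Q,\qquad Q=p^2+(2p+R)^2+8uv+8u't+4t^2.$$

It remains to prove $Q\ge8y'^2-8y^2$. We will use

$$t=\min\{x,0\}+\min\{x',0\}-x^*+b.\tag{3.5}$$

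*Case 1: $\xi'\le0$.* If $x^*\ge0$, then $u'\le0$ and $t\le0$. If $x^*<0$, then $u'=0$. In both cases $u't\ge0$, so every term of $Q$ is nonnegative, and we may assume $y'>0$.

Then $\xi'=-b-y'$ and $p=-y'-|x|$, and (3.5) gives $t\le-y'$. If $|x|\ge y'$, then $p^2\ge4y'^2$. If $|x|<y'$, then $|\xi|\le|x|+b<|\xi'|$, so $R\le0$ by (3.3), and $(2p+R)^2\ge4y'^2$. Either way, adding $4t^2\ge4y'^2$ yields $Q\ge8y'^2$.

*Case 2: $\xi'>0$.* Now $y'=0$ and $u'\ge0$. If $u't\ge0$, then $Q\ge0$ and we are done. Otherwise $u'>0>t$. Then $x'>0$, and (3.5) forces $x<0$ and $t=\xi+b=-y$. In particular $\xi<0$. With $h=x^*_+$ we have

$$u=-h,\qquad uv=hy,\qquad u'=p-h+y,\qquad p=\xi'+\xi+2h.$$

Substitution gives

$$Q+8y^2=p^2+(2p+R)^2+8y(2h-p)+4y^2.$$

This is nonnegative if $p\le2h$. If $p>2h$, then $\xi'>|\xi|$, so $R\ge0$ by (3.3), and the right side is at least $4p^2-8yp+4y^2\ge0$. ∎

We can now prove the main result.

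**Theorem 3.6.** *Assume (2.1) and (B). If*

$$\Omega\ge D_{M_2}+2D_K+\Psi,\tag{3.6}$$

*then, for every $x^{(1)}\in\mathbb R^n$, the sequence $\{z^{(k)}\}$ of Method 3.4 converges to the solution of the NCP. More precisely,*

$$\limsup_{k\to\infty}\|x^{(k)}-x^*\|^{1/k}\le\exp\Big(-\frac{1-\varrho^2}{\Gamma}\Big),$$

*where $\varrho=\rho(D_K^{-1}B_K)<1$ and $\Gamma=3+\max_i\big(\omega_i+(M_1)_{ii}\big)/\kappa_{ii}$.*

*Proof.* Fix $k$. We use the notation of Lemma 3.5 in every coordinate, with $x=x^{(k)}_i$, $x'=x^{(k+1)}_i$ and $x^*=x_i^*$. Subtracting the fixed point equation from (3.1), we write row $i$ as

$$\kappa_{ii}f_i+\sum_{j\ne i}o_{ij}=0.\tag{3.7}$$

Here $\kappa_{ii}f_i$ collects the terms in coordinate $i$, and $o_{ij}$ collects those in coordinate $j$.

*Diagonal terms.* We omit the index $i$. By (2.1), $2(\phi_i(z_i^{(k)})-\phi_i(z_i^*))=\gamma(\xi+\eta)$ for some $\gamma\in[0,\psi_i]$. Thus

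$$\kappa f=(\omega+m_1)\xi'-n_2\eta'-(n_1-\gamma)\xi-(\omega-m_2-\gamma)\eta.$$

For $R=f-4\xi'+2\eta$ this gives

$$\kappa R=(\omega+m_1-4\kappa)\xi'-n_2\eta'-\big[(n_1-\gamma)\xi+(\omega-m_2-2\kappa-\gamma)\eta\big].$$

Set $\Lambda=(\omega+m_1-|n_2|-4\kappa)/\kappa$. By (3.6) and (3.2),

$$\omega-m_2-2\kappa-\gamma\ge0,\qquad 0\le|n_1|+\omega-m_2-2\kappa\le\kappa\Lambda.$$

Since $|\eta|\le|\xi|$, the square bracket has modulus at most $\kappa\Lambda|\xi|$. Together with $|\eta'|\le|\xi'|$, this proves (3.3). So Lemma 3.5 applies in every coordinate $i$, with a constant $\Lambda_i\ge0$ independent of $k$.

*Off-diagonal terms.* Now let $m_1,m_2,n_1,n_2$ denote the entries at position $(i,j)$, $i\ne j$. Since $n_1=n_2+m_1-m_2$,

$$\begin{aligned}
o_{ij}&=m_1\xi_j'-n_1\xi_j+m_2\eta_j-n_2\eta_j'\\
&=\frac{m_2+m_1}{2}(\xi_j'+\eta_j)+\frac{m_2-m_1}{2}(2\xi_j+\eta_j-\xi_j')-n_2(\xi_j+\eta_j').
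\end{aligned}\tag{3.8}$$

The moduli of the three coefficients add up to $\max\{|m_1|,|m_2|\}+|n_2|=|\kappa_{ij}|$. Let $\theta_{ij}=|m_2-m_1|/(2|\kappa_{ij}|)\in[0,1]$, with $\theta_{ij}=0$ if $\kappa_{ij}=0$. The squares of the first and third brackets are at most $2(\xi_j^2+\xi_j'^2)$. Convexity of the square and (3.4) now give

$$o_{ij}^2\le\kappa_{ij}^2\big[G_j-\theta_{ij}(W_j'-W_j)\big].\tag{3.9}$$

*Summation.* Let $J=D_K^{-1}B_K$ and $\varrho<\tau<1$. The vectors $d=(\tau I-J)^{-1}e$ and $l=(\tau I-J^T)^{-1}e$ are positive, and satisfy $Jd\le\tau d$ and $J^Tl\le\tau l$. By (3.7), (3.9) and the Cauchy–Schwarz inequality,

$$f_i^2\le\tau d_i\sum_{j\ne i}\frac{J_{ij}}{d_j}\big[G_j-\theta_{ij}(W_j'-W_j)\big].$$

Multiply by $w_i=l_i/d_i$ and sum over $i$. As $G_j\ge0$, we get

$$\sum_jw_jf_j^2\le\sum_jw_j\big[\tau^2G_j-\theta_j(W_j'-W_j)\big],\qquad \theta_j=\frac{\tau}{l_j}\sum_{i\ne j}l_iJ_{ij}\theta_{ij}\in[0,1].\tag{3.10}$$

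Define

$$\mathcal E(x)=\sum_jw_j\big[(6+2\Lambda_j)\xi_j^2+\theta_jW_j\big].$$

Its coefficients do not depend on $k$. Since $W_j\le8\xi_j^2$ and $7+\Lambda_j\le\Gamma$,

$$6\sum_jw_j\xi_j^2\le\mathcal E(x)\le2\Gamma\sum_jw_j\xi_j^2.$$

Insert $f_j^2=G_j+(6+2\Lambda_j)(\xi_j'^2-\xi_j^2)$ into (3.10), and use the first inequality in (3.4). With $\delta=(1-\tau^2)/\Gamma$ we obtain

$$\mathcal E(x^{(k+1)})-\mathcal E(x^{(k)})\le-(1-\tau^2)\sum_jw_jG_j\le-\delta\big[\mathcal E(x^{(k+1)})+\mathcal E(x^{(k)})\big].$$

Hence $\mathcal E(x^{(k+1)})\le\frac{1-\delta}{1+\delta}\mathcal E(x^{(k)})\le\exp(-2\delta)\,\mathcal E(x^{(k)})$. This proves convergence, and letting $\tau\downarrow\varrho$ gives the stated rate. ∎

Near a nondegenerate solution, a smaller parameter matrix suffices.

**Theorem 3.7.** *Assume (2.1) and (B). Suppose that the solution is nondegenerate, and that $\phi_i$ is differentiable at $z_i^*$ whenever $z_i^*>0$. If*

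$$\Omega\ge D_{M_2}+D_K+\Psi,\tag{3.11}$$

*then Method 3.4 converges to $x^*$ from every $x^{(1)}$ sufficiently close to $x^*$.*

*Proof.* No component of $x^*$ vanishes. If $x^{(k)}$ is close to $x^*$, then both $x^{(k)}$ and $x^{(k+1)}$ have the sign pattern $\Sigma=\operatorname{diag}(\operatorname{sign}x_j^*)$. The matrix $\Omega+M_1-N_2\Sigma$ is nonsingular, because its comparison matrix is at least $K$. So the iteration map is differentiable at $x^*$.

Let $\Psi^*$ be diagonal, with entries $\phi_j'(z_j^*)$ if $z_j^*>0$ and $0$ otherwise. The eigenvalues of the derivative are the zeros of $\det P(\lambda)$, where the $j$-th column of $P(\lambda)$ is the $j$-th column of

$$\begin{cases}(\lambda+1)(A+\Psi^*)+(\lambda-1)(\Omega+M_1-M_2-\Psi^*),&x_j^*>0,\\ (\lambda+1)\Omega+(\lambda-1)(M_1+N_2),&x_j^*<0.\end{cases}\tag{3.12}$$

Let $|\lambda|\ge1$, $X=\lambda+1$ and $Y=\lambda-1$. Then $\operatorname{Re}(X\bar Y)=|\lambda|^2-1\ge0$, so for $\alpha,\beta\ge0$,

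$$|\alpha X-\beta Y|^2\le\alpha^2|X|^2+\beta^2|Y|^2\le|\alpha X+\beta Y|^2.$$

For $i\ne j$, the entry $P_{ij}$ equals (3.8) evaluated at $(\xi_j,\xi_j',\eta_j,\eta_j')=(1,\lambda,\Sigma_{jj},\Sigma_{jj}\lambda)$.

If $x_j^*>0$, the three brackets in (3.8) are $X$, $X-2Y$ and $X$. By (3.2) and (3.11), $P_{jj}=\alpha X+\beta Y$ with $\alpha\ge\kappa_{jj}$ and $\beta\ge2\kappa_{jj}$. If $x_j^*<0$, the brackets are $Y$, $-Y$ and $-Y$, and $P_{jj}=\omega_jX+\beta Y$ with $\beta\ge\kappa_{jj}$. In both cases,

$$P_{jj}\ne0,\qquad |P_{ij}|\le|\kappa_{ij}|\,|P_{jj}|/\kappa_{jj}\quad(i\ne j).$$

If $P(\lambda)\zeta=0$, then the vector $g$ with $g_j=|P_{jj}\zeta_j|/\kappa_{jj}$ satisfies $Kg\le0$. Since $K^{-1}\ge0$, we get $g=0$ and $\zeta=0$. Thus all eigenvalues lie in the open unit disc, and Lemma 2.3 applies. ∎

We turn to lower bounds. They hold already for LCPs, and for splittings that allow (3.1) to be solved by forward substitution.

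**Theorem 3.8.** *There is $\epsilon>0$ with the following property. For each $c\in(0,2+\epsilon]$ there are an LCP and two splittings satisfying (A1) and (A2), with $D_A=D_{M_1}=D_{M_2}=I$, $M_1$ lower triangular and $N_2$ strictly lower triangular, for which Method 3.4 with $\Omega=cI$ behaves as follows.*

*(a) If $c<2$, the solution is nondegenerate, and arbitrarily close to $x^*$ there are initial vectors for which $\{z^{(k)}\}$ has least period two.*

*(b) If $c\ge2$, there is an initial vector for which $\{z^{(k)}\}$ has least period three.*

*Proof.* Let $L$ be strictly lower triangular with zero last row. Let $C$ be strictly lower triangular and supported in the last row, and let $U$ be supported at position $(1,n)$. Take

$$A=I-L-U,\qquad M_1=I+L,\qquad M_2=I-L-U-C.$$

Then $N_1=2L+U$, $N_2=-C$, and (A2) holds. The matrix $K_1=I-3|L|-|U|$ becomes unit lower triangular when the index $n$ is moved to the front, so it is a nonsingular $M$-matrix. Hence (A1) holds as soon as $K_2=I-|L|-|U|-2|C|$ is a nonsingular $M$-matrix. With $x=x^{(k)}$ and $x'=x^{(k+1)}$, the iteration reads

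$$(c+1)x'-(c-1)|x|=L(2x+|x|-x')+C(|x|-|x'|)+U(x+|x|)-2q.\tag{3.13}$$

(a) Take $L_{j+1,j}=-c/2$ for $1\le j\le n-2$, and $C_{n,n-1}=U_{1n}=-c$, with all other entries zero. Then $|L|+|U|+2|C|$ is a weighted cycle of length $n$. Its spectral radius is

$$\varrho=8^{1/n}c/2,\tag{3.14}$$

which is less than $1$ for large $n$. Let $q=-Ae$, so that $x^*=z^*=e$. Since $(4L+2C+2U)e=-2ce$, the sequence $x^{(k)}=(1+(-1)^kt)e$ satisfies (3.13) for every $t\in(0,1)$.

(b) For a real sequence $s$ of period three, define

$$(\mathcal Fs)^{(k)}=(c+1)s^{(k+1)}-(c-1)|s^{(k)}|,\qquad(\mathcal Os)^{(k)}=2s^{(k)}+|s^{(k)}|-s^{(k+1)}.$$

Let $\lambda=\exp(2\pi\mathrm i/3)$ and $\hat s=s^{(0)}+\bar\lambda s^{(1)}+\bar\lambda^2s^{(2)}$. Then $\hat s=0$ exactly when $s$ is constant, and every complex number equals $\hat s$ for some positive $s$. For positive $s$,

$$\widehat{\mathcal Fs}=\big((c+1)\lambda-c+1\big)\hat s,\qquad \widehat{\mathcal Os}=\mu\,\widehat{\mathcal Fs},\qquad\mu=\frac{3-\lambda}{(c+1)\lambda-c+1}.$$

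First let $c=2$. Then $|\mu|=1$ and $\mu+\bar\mu=-22/13$. This number is not an algebraic integer, so $\mu$ is not a root of unity. Its powers are dense in the unit circle, and their convex hull contains the open unit disc.

For the sign-changing sequence $s_0=(-1,2,0)$ we find $\mathcal Fs_0=(5,-2,-3)$ and $\mathcal Os_0=(-3,6,1)$. Thus

$$|\widehat{\mathcal Fs_0}|^2=57<61=|\widehat{\mathcal Os_0}|^2.$$

Consequently there are $m\ge2$ and real numbers $b_0,\dots,b_m$ with

$$\widehat{\mathcal Fs_0}=\sum_{j=0}^mb_j\mu^j\,\widehat{\mathcal Os_0},\qquad\sum_{j=0}^m|b_j|<1.\tag{3.15}$$

The numbers $1,\mu$ form a real basis of $\mathbb C$, and $\mu$ and $\widehat{\mathcal Fs_0}$ depend continuously on $c$. By adjusting $b_0$ and $b_1$, we keep (3.15) and $\mu\notin\mathbb R$ for all $c$ in some interval $[2,2+\epsilon]$. Fix such a $c$.

Choose positive sequences $s_1,\dots,s_m$ and $s_*$ of period three with

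$$\widehat{\mathcal Fs_j}=\widehat{\mathcal Os_{j-1}}\quad(1\le j\le m),\qquad2\hat s_*=\widehat{\mathcal Fs_0}.$$

Then $\widehat{\mathcal Os_j}=\mu^j\widehat{\mathcal Os_0}$ and $\hat s_2=\mu\hat s_1\ne0$. Hence there are real $g_1,g_2$ with

$$\widehat{\mathcal Fs_*}=(1-\lambda)(g_1\hat s_1+g_2\hat s_2).$$

Index the coordinates by the pairs $(h,j)$ with $1\le h\le\nu$ and $0\le j\le m$, in lexicographic order, followed by a last index $n$. Set

$$L_{(h,j),(h,j-1)}=1\quad(j\ge1),\qquad L_{(h+1,0),(h,j)}=b_j\quad(h<\nu),$$

$$C_{n,(\nu,j)}=g_j\quad(j=1,2),\qquad U_{(1,0),n}=1,$$

with all other entries zero. Let coordinate $(h,j)$ follow $s_j$, and let coordinate $n$ follow $s_*$. In each row of (3.13), the two sides have the same image under $s\mapsto\hat s$. They therefore differ by a constant, and we choose $q$ to make all these constants zero. This gives an orbit on which the first component of $z^{(k)}$ runs through $0,2,0$ periodically.

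It remains to check $K_2$. Choose $\beta>1$ and $\vartheta<1$ with $\beta^m\sum_j|b_j|<\vartheta$. Put $d_{(h,j)}=\beta^j\vartheta^{h-1}$ and $d_n=1/2$. All components of $K_2d$ other than the last are then positive. The last is at least

$$\tfrac12-2(|g_1|+|g_2|)\beta^2\vartheta^{\nu-1},$$

which is positive for large $\nu$, because $g_1,g_2$ do not depend on $\nu$. Lemma 2.1 completes the proof. ∎

Since $D_K\le D_{M_2}$, the three theorems answer the question of Section 1.

**Corollary 3.9.** *Consider all problems and splittings, of all sizes, that satisfy (2.1), (A1) and (A2), and the condition $\Omega\ge cD_{M_2}+\Psi$ with $c>0$.*

*(a) This condition guarantees local convergence to nondegenerate solutions at which $\phi$ is differentiable if and only if $c\ge2$.*

*(b) The infimum $c_*$ of the constants for which it guarantees global convergence satisfies $2<c_*\le3$.*

**Remark 3.10.** The coefficient $1$ of $\Psi$ cannot be lowered, whatever $c$ is. Take $n=1$, $A=M_1=M_2=1$ and $\phi(z)=\psi z-1$. The derivative of the iteration map at $x^*$ is $(\omega-1-2\psi)/(\omega+1)$, which is below $-1$ when $\omega<\psi$. Here $\psi$ may be arbitrarily large.

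We now compare these results with earlier ones. For an LCP, the entrywise argument gives $|x^{(k+1)}-x^*|\le\mathcal L\,|x^{(k)}-x^*|$, where

$$\mathcal L=(\Omega+\langle M_1\rangle-|N_2|)^{-1}(|N_1|+|\Omega-M_2|)$$

and the inverted matrix is a nonsingular $M$-matrix.

- If $\rho(\mathcal L)<1$, then $\Omega+\langle M_1\rangle-|N_2|-|N_1|-|\Omega-M_2|$ is a nonsingular $M$-matrix. This matrix is at most $K_1+K_2$, so $K_1+K_2$ is one too. That requirement does not involve $\Omega$. Theorem 3.6 covers splittings that violate it, such as those of Example 4.11.
- The proof of [12, Theorem 3.9] chooses $d>0$ with $K_2d>0$, and then uses $(K_1+K_2)d>0$. Under $\Omega\ge D_{M_2}+\Psi$ this inequality can fail. The other parameter condition of that theorem, numbered (3.7) there, does imply it, and our counterexamples do not concern that condition.
- Under (A1) and (A2) we have $B_{K_1}\le3B_{K_2}$. With (3.2), this gives $K_1+K_2\ge2D_K-4B_K$. If $\varrho<1/2$, the argument of [12] therefore works for $\Omega\ge D_{M_2}+\Psi$, with $d$ chosen for $K_1+K_2$. By (3.14) with $c=1$, the bound $1/2$ cannot be increased.
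- For two $H$-compatible splittings, as in [7], we have $K_1+K_2=2\langle A\rangle$. The entrywise argument then applies with a smaller $\Omega$ than (3.6), and we claim no improvement in that case.

## 4. Numerical examples

Both examples are LCPs, and all computations are exact.

**Example 4.11.** Let $q=(-3,0)^T$ and

$$A=\begin{bmatrix}1&0\\-1&1\end{bmatrix},\qquad M_1=\begin{bmatrix}1&1/8\\1&1\end{bmatrix},\qquad M_2=\begin{bmatrix}1&-3/8\\-1&1\end{bmatrix}.$$

The solution is $z^*=(3,3)^T$, and

$$K_1=\begin{bmatrix}1&-1/4\\-3&1\end{bmatrix},\qquad K_2=\begin{bmatrix}1&-3/4\\-1&1\end{bmatrix}.$$

Both determinants equal $1/4$, and (A1) and (A2) hold. For $\Omega=I=D_{M_2}+\Psi$, substitution in (3.1) shows that

$$(4,1)^T\mapsto(2,5)^T\mapsto(4,1)^T.$$

This contradicts [12, Theorem 3.9].

Moreover $(K_1+K_2)(1,2)^T=0$, so $\rho(\mathcal L)\ge1$ for every $\Omega$. Nevertheless, Theorem 3.6 gives global convergence for all $\Omega\ge3I$ and all $q$. For the given $q$ and $\Omega=cI$, formula (3.12) yields

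$$\det P(\lambda)=\big((c+1)\lambda-c+1\big)^2-\tfrac12(\lambda-1)(\lambda-3).$$

**Table 1.** Example 4.11 with $\Omega=cI$.

| $c$ | $\rho(\mathcal L)$ | Eigenvalues at $x^*$ | Conclusion |
|---|---|---|---|
| 1 | 1 | $-1,\ 3/7$ | cycle of period two |
| 2 | 1 | $(4\pm\sqrt{33})/17$ | local convergence (Theorem 3.7) |
| 3 | 1 | $(14\pm\sqrt{41})/31$ | global convergence (Theorem 3.6) |

**Example 4.12.** This example shows that (A2) cannot be relaxed by a constant factor. Fix $t>1$ and put $b=\sqrt t/(1+t)<1/2$. Let $A=I$, $q=(1,1,-1)^T$ and $M_s=I+N_s$, where

$$N_1=\begin{bmatrix}0&tb&0\\b/t&0&0\\1&0&0\end{bmatrix},\qquad N_2=\begin{bmatrix}0&b&0\\b&0&0\\1&0&0\end{bmatrix}.$$

Since $K_s=I-2N_s$ and $\rho(2N_s)=2b<1$, (A1) holds. Also $D_{M_1}=D_{M_2}$ and $|B_{M_1}|\le t|B_{M_2}|$.

Let $\Omega$ be any positive diagonal matrix. As $\rho(N_1+N_2)=1$, the matrix $\Omega+\langle M_1\rangle-|N_2|$ is a nonsingular $M$-matrix, so the iteration is well defined. Its fixed point is $x^*=(-1/\omega_1,-1/\omega_2,1)^T$, and it is affine near $x^*$. By (3.12),

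$$P(-1)=-2\begin{bmatrix}1&\sqrt t&0\\1/\sqrt t&1&0\\2&0&\omega_3\end{bmatrix}.$$

This matrix annihilates $\zeta=(1,-1/\sqrt t,-2/\omega_3)^T$. Hence $x^{(k)}=x^*+(-1)^k\delta\zeta$ is an orbit for all small $\delta>0$, and the third component of $z^{(k)}$ does not converge. So no parameter matrix gives even local convergence, however close $t$ is to $1$.

## 5. Conclusions

For two ordered $H$-splittings of an $H_+$-matrix and a nonlinear term satisfying (2.1), the condition $\Omega\ge D_{M_2}+\Psi$ does not ensure convergence of the AMMS method. The condition $\Omega\ge3D_{M_2}+\Psi$ ensures global linear convergence, including in cases where the entrywise bound fails for every $\Omega$. The ordering proposed in [12] is thus sufficient once $\Omega$ is enlarged, and it cannot be relaxed by a constant factor.

The sharp constant for local convergence to nondegenerate solutions with differentiable $\phi$ is $2$. For global convergence we have proved only $2<c_*\le3$, and the exact value of $c_*$ remains open.

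## References

1. Z. Z. Bai, Modulus-based matrix splitting iteration methods for linear complementarity problems, *Numer. Linear Algebra Appl.*, **17** (2010), 917–933.
2. Z. C. Xia, C. L. Li, Modulus-based matrix splitting iteration methods for a class of nonlinear complementarity problem, *Appl. Math. Comput.*, **271** (2015), 34–42.
3. N. Zheng, J. F. Yin, Accelerated modulus-based matrix splitting iteration methods for linear complementarity problem, *Numer. Algor.*, **64** (2013), 245–262.
4. N. Zheng, J. F. Yin, Convergence of accelerated modulus-based matrix splitting iteration methods for linear complementarity problem with an $H_+$-matrix, *J. Comput. Appl. Math.*, **260** (2014), 281–293.
5. S. M. Liu, H. Zheng, W. Li, A general accelerated modulus-based matrix splitting iteration method for solving linear complementarity problems, *Calcolo*, **53** (2016), 189–199.
6. R. Li, J. F. Yin, Accelerated modulus-based matrix splitting iteration methods for a restricted class of nonlinear complementarity problems, *Numer. Algor.*, **75** (2017), 339–358.
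7. B. H. Huang, C. F. Ma, Accelerated modulus-based matrix splitting iteration method for a class of nonlinear complementarity problems, *Comp. Appl. Math.*, **37** (2018), 3053–3076.
8. B. Kumar, A. K. S. Sengar, Deepmala, Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: A review, arXiv:2611.23948, 2026.
9. L. L. Zhang, Z. R. Ren, Improved convergence theorems of modulus-based matrix splitting iteration methods for linear complementarity problems, *Appl. Math. Lett.*, **26** (2013), 638–642.
10. H. Zheng, Improved convergence theorems of modulus-based matrix splitting iteration method for nonlinear complementarity problems of $H$-matrices, *Calcolo*, **54** (2017), 1481–1490.
11. A. K. S. Sengar, B. Kumar, Deepmala, Solving large-scale sparse linear complementarity problems using a relaxed shifted matrix-splitting modulus-based iteration method, arXiv:2609.11949, 2026.
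12. Y. Chen, Y. Lin, J. Dong, Improved convergence analysis on the accelerated modulus-based matrix splitting iteration method for nonlinear complementarity problems, *AIMS Math.*, **10** (2025), 22980–22994.
13. J. C. Willems, Dissipative dynamical systems, Part I: General theory, *Arch. Rational Mech. Anal.*, **45** (1972), 321–351.
14. P. J. Moylan, D. J. Hill, Stability criteria for large-scale systems, *IEEE Trans. Automat. Control*, **23** (1978), 143–149.
15. L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.*, **26** (2016), 57–95.
16. A. Berman, R. J. Plemmons, *Nonnegative matrices in the mathematical sciences*, Philadelphia: SIAM, 1994.
17. F. Facchinei, J. S. Pang, *Finite-dimensional variational inequalities and complementarity problems*, New York: Springer, 2003.
18. J. M. Ortega, W. C. Rheinboldt, *Iterative solution of nonlinear equations in several variables*, New York: Academic Press, 1970.
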